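# The Statistical Limits of Learning Gaussian DAGs from Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network model of Li, Madrid Padilla and Zhou, one observes a single $n\times p$ Gaussian matrix whose columns follow a directed acyclic graph (DAG) and whose rows are dependent along an undirected network. Their guarantees require the topological ordering, the network, and a good initial estimate of the dependence. We remove all three requirements and allow arbitrarily strong dependence. Let $\nu$ be the mean variance inflation factor of the $p$ variables. We estimate all low-order partial correlations with error $\sqrt{\nu/\min(n,p)}$, up to a factor polynomial in the degrees and $\log(np)$. Conversely, on every connected network an error of order $\min(1,\sqrt{\nu/p})$ is unavoidable, even if the network and the ordering are known and $n$ is arbitrarily large. For $n\ge p$ the minimax rate is therefore that of $p/\nu$ independent observations. The dependence on $\nu$ disappears if a known group of polylogarithmically many individuals is independent of the rest. The results are information-theoretic, and our estimator is not computationally efficient.

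## 1. Introduction

Most theory for causal structure learning treats the observations as independent. Li, Madrid Padilla and Zhou (2024) replaced this assumption by the structural equations

$$X_j=\sum_{k\in\Pi_j}\beta_{kj}X_k+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N_n(0,\omega_j^2\Sigma),\qquad j=1,\dots,p. \tag{1}$$

Here $X_j$ is the $j$th column of $X\in\mathbb R^{n\times p}$, $\Pi_j$ is the parent set of $j$ in a DAG, and the $\varepsilon_j$ are independent. The precision matrix $\Theta=\Sigma^{-1}$ is supported on a network among the $n$ individuals.

They prove consistency when the ordering and the network are given and $\Theta$ is already known approximately. For an unknown ordering they propose to de-correlate the rows and then run a standard algorithm, and they support this by a heuristic argument and experiments. Chen and Zhou (2026) carry the proposal over to mixed data. This leaves a basic question: does a sample from a sparse network reveal as much about the DAG as an independent sample?

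The difficulty is circular. Estimating $\Theta$ requires de-correlated columns, and estimating the DAG requires de-correlated rows. Bounds on eigenvalues break the circle, but they also exclude the strong dependence for which de-correlation matters most. We work without such bounds and show the following.

1. In general the answer is no. On every connected network, the number of *variables* limits the attainable accuracy, and an edge of constant strength can stay undetectable as $n,p\to\infty$.
2. The loss is governed by the classical variance inflation factor. An estimator that knows neither graph nor the ordering matches the lower bound, up to logarithmic and degree factors, when $n\ge p$ or the inflation is bounded.
3. The obstruction is small. It can always be removed by conditioning on polylogarithmically many variables, and it does not arise if polylogarithmically many individuals are known to be independent of the others.

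Section 2 describes the model and Section 3 the estimator. Section 4 states the results and relates them to earlier work, and Section 5 lists what remains open. The proofs are in the appendices.

**Notations.** We take $n,p\ge3$ and degree bounds $m,s\ge1$, and put

$$q=\min(n,p),\qquad \ell=(m+s)\log(np).$$

The letter $C$ denotes universal constants. We write $x\lesssim y$ if $x\le \ell^C y$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_f$. A vector is $k$-sparse if it has at most $k$ nonzero entries. For a matrix $M$, $M_J$ consists of the columns in $J$ and $M_{IJ}$ is the $I\times J$ submatrix. For $M\succ0$ let $\langle u,v\rangle_M=u^\top Mv$, with norm $\|\cdot\|_M$, and let

$$\|v\|_{M|S}=\min\{\|v-w\|_M:\operatorname{supp}(w)\subseteq S\}.$$

Thus $\|v\|_{M|S}^2=\operatorname{Var}(v^\top x\mid x_S)$ for $x\sim\mathcal N(0,M)$. A set $I$ is *stable* for $M$ if $M_{II}$ is diagonal.

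## 2. The DAG Model for Network Data

With $B=(\beta_{kj})$ and $\Omega=\operatorname{diag}(\omega_j^2)$, model (1) says that $X$ is centered Gaussian with

$$\operatorname{Cov}(X_{ij},X_{i'j'})=\Sigma_{ii'}\Psi_{jj'},\qquad \Psi=(I_p-B)^{-\top}\Omega(I_p-B)^{-1}.$$

Write $K=\Psi^{-1}$. Let $\mathcal P$ be the set of pairs $\theta=(\Sigma,\Psi)$ for which the network has maximum degree at most $m$ and the DAG has in-degree at most $s$. Out-degrees, coefficients and eigenvalues are unrestricted. The *rescaling* $(\Sigma,\Psi)\mapsto(c\Sigma,\Psi/c)$ does not change the law of $X$. We write $\rho_{jl|T}$ for the partial correlations of $\Psi$.

### 2.1 Variance Inflation

For a $d\times d$ covariance matrix $M$, the mean variance inflation factor is

$$\nu(M)=\frac1d\sum_{j=1}^d M_{jj}(M^{-1})_{jj}\ \ge 1 .$$

It is at most the condition number and can be much smaller. In model (1),

$$\nu(\Psi)\le\Big(1+s\max_{k,j}\beta_{kj}^2\Big)\frac{\max_j\Psi_{jj}}{\min_j\omega_j^2}.$$

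For example, a star DAG with unit coefficients and noise variances has $\nu(\Psi)\le3$, while its condition number is of order $p^2$.

### 2.2 Conditional Residuals

Define

$$\sigma_i=\Theta_{ii}^{-1/2},\quad a_i=\sigma_i\Theta e_i,\qquad \tau_j=K_{jj}^{-1/2},\quad h_j=\tau_jKe_j .$$

Then $a_i^\top X$ is the standardized residual of row $i$ given all other rows, and $Xh_j$ is the corresponding residual of column $j$. Neither depends on an ordering. Put $A=(a_1,\dots,a_n)$, $H=(h_1,\dots,h_p)$ and $Z=(z_{ij})=A^\top XH$.

**Lemma 1.** *Let $\theta\in\mathcal P$.*

1. *$\langle a_i,u\rangle_\Sigma=\sigma_iu_i$ and $\langle h_j,v\rangle_\Psi=\tau_jv_j$ for all $u,v$. Also $(a_i)_i=1/\sigma_i$ and $(h_j)_j=1/\tau_j$.*
2. *$A^\top\Sigma A$ and $H^\top\Psi H$ have unit diagonals, the zero patterns of $\Theta$ and $K$, and operator norms at most $m+1$ and $s+1$.*
3. *$\sum_j\|h_j\|_0\le(s+1)^2p$.*

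## 3. Methods

### 3.1 An Estimator Defined by Residual Checks

We accept a parameter if the residuals computed under it behave as Gaussian residuals should.

Fix a partition of $[p]$ into *blocks* of sizes between $q$ and $2q$. Let $\Lambda=\ell^{C_0}$ with $C_0$ a large universal constant, and let $\phi=\tanh$, with derivative $\dot\phi$. By default let $\mathcal R=\{[n]\}$. If a set $P\subset[n]$ is known to have no network edge to its complement, we call $P$ a *split*. In that case we let $\mathcal R=\{[n],P,P^c\}$ and restrict $\mathcal P$ to parameters with no such edge.

Let $\mathcal C(X)$ be the set of $\theta\in\mathcal P$ satisfying the six checks below. They are required for all $I\subseteq[n]$, all $J$ contained in a block, all $k\ge1$, and all $k$-sparse $u,w\in\mathbb R^n$ and $v\in\mathbb R^p$ with $\|u\|_\Sigma=\|v\|_\Psi=1$ and $\|w\|_\Sigma\le1$.

**(C1)** $|u^\top Xv|\le\Lambda\sqrt k$ and $\max_j|u^\top Xh_j|\le\Lambda\sqrt k$.

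**(C2)** $\big|\|A_R^\top Xv\|-\sqrt{|R|}\big|\le\Lambda\sqrt k$ for $R\in\mathcal R$, and $\big|\|u^\top XH\|-\sqrt p\big|\le\Lambda\sqrt k$.

**(C3)** $\|u^\top XH_J\|\ge|J|^{3/2}/(16q)-\Lambda\sqrt k$, and

$$\sum_{i=1}^n\big(\|Z_{iJ}\|-\sqrt{|J|}\big)^2+\sum_{j\in J}\big(\|Z_{Ij}\|-\sqrt{|I|}\big)^2\le\Lambda n .$$

**(C4)** Suppose $I$ is stable for $\Theta$ and $J$ is stable for $K$. Let $X^0$ be $X$ with the entries in $I\times J$ set to zero. If $M=U_1^\top X^0V_1-U_2^\top X^0V_2$ is $|I|\times|J|$ and $U_1,U_2,V_1,V_2$ have $N$ nonzero entries in total, then

$$|\langle Z_{IJ},M\rangle|\le\Lambda\sqrt{n+N}\,\|M\|_f .$$

**(C5)** Suppose $I$ is stable for $\Theta$. Let the columns of $U\in\mathbb R^{n\times|I|}$ be $2m$-sparse and vanish on $I$. Let the nonzero rows of $V_1,V_2\in\mathbb R^{p\times r}$ lie in a common set of size at most $\sqrt n$, with $V_1^\top\Psi V_1=I_r$. Then

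$$\|A_I^\top XV_1+U^\top XV_2\|_f\ge\sqrt{r|I|}-\Lambda\sqrt n .$$

**(C6)** $\displaystyle\Big|\sum_{j=1}^p\Big\{\phi\big(w^\top X_j/\tau_j\big)\,u^\top Xh_j-\langle w,u\rangle_\Sigma\,\dot\phi\big(w^\top X_j/\tau_j\big)\Big\}\Big|\le\Lambda\sqrt{kp}.$

The checks are invariant under rescaling. The estimator $(\widehat\Sigma,\widehat\Psi)$ is any element of $\mathcal C(X)$, or $(I_n,I_p)$ if that set is empty. It uses only $X$, $m$, $s$ and the split, if there is one. A measurable choice exists because the set of accepted pairs $(X,\theta)$ is $\sigma$-compact.

Checks (C1)–(C5) determine $\Psi$ up to a confounding carried by a few columns. Check (C6), an empirical form of the identity of Stein (1981), limits the size of that confounding.

### 3.2 Learning the Structure

Fix $\lambda>0$ and let $\widehat\rho$ denote the partial correlations of $\widehat\Psi$. For $|T|\le s$, declare that $T$ separates $j$ and $l$ if $|\widehat\rho_{jl|T}|\le\lambda/2$.

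If no ordering is given, we build the skeleton and the v-structures from these declarations as in the PC algorithm (Spirtes et al., 2000). If an ordering is given, we include $l\to j$ when $l$ precedes $j$ and no set of at most $s$ other predecessors of $j$ is declared to separate them.

## 4. Main Theoretical Results

We measure the relative error in the variances of sparse linear combinations:

$$\mathcal L_k(\Psi,\Psi'\mid S)=\sup_{\|v\|_0\le k}\frac{\big|\|v\|^2_{\Psi|S}-\|v\|^2_{\Psi'|S}\big|}{\max\big(\|v\|^2_{\Psi|S},\|v\|^2_{\Psi'|S}\big)}\in[0,1],$$

with $0/0=0$. We omit $S$ when it is empty.

### 4.1 Error Bounds and Structure Recovery

**Theorem 2.** *Let $X$ follow model (1) with $(\Sigma,\Psi)\in\mathcal P$, and let $\nu^*=\min\{\nu(\Sigma),\nu(\Psi)\}$. With probability at least $1-1/(np)$, the set $\mathcal C(X)$ is nonempty and each of its elements, after rescaling, satisfies the following for all $k\ge1$.*

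*(a) There is a set $S$, depending on the element but not on $k$, with $|S|\le\ell^C$ and*
$$\mathcal L_k(\Psi,\widehat\Psi\mid S)\le k\ell^C/\sqrt q .$$

*(b) Without conditioning,*
$$\mathcal L_k(\Psi,\widehat\Psi)\le k\ell^C\sqrt{\nu^*/q}.$$

*(c) If a split with $\min(|P|,|P^c|)\ge\ell^C$ is given, then*
$$\mathcal L_k(\Psi,\widehat\Psi)\le k\ell^C/\sqrt q .$$

Parts (a) and (c) place no condition on the numerical values of the parameters. In part (b), moderate inflation on either side allows the other side to be arbitrary.

**Corollary 3.** *Let $\eta=\ell^C\sqrt{\nu^*/q}$, or $\eta=\ell^C/\sqrt q$ under the condition of Theorem 2(c). With probability at least $1-1/(np)$,*

$$\max_{j,l,\,|T|\le s}|\widehat\rho_{jl|T}-\rho_{jl|T}|\le\eta .$$

*If $\lambda>2\eta$, the following hold on the same event.*

1. *Suppose $|\rho_{jl|T}|\ge\lambda$ whenever $|T|\le s$ and $T$ does not d-separate $j$ and $l$. Then the Markov equivalence class is recovered without an ordering.*
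2. *Suppose a topological ordering is given, and $|\rho_{jl|T}|\ge\lambda$ for every edge $l\to j$ and every set $T$ of at most $s$ other predecessors of $j$. Then the DAG is recovered.*

### 4.2 A Lower Bound on Every Connected Network

**Theorem 4.** *Let $G$ be any connected graph on $[n]$, let $\nu\ge2$, and put*

$$\lambda=\frac1{750}\min\Big\{1,\ \max\Big(\frac1{\sqrt n},\sqrt{\frac\nu p}\Big)\Big\}.$$

*There are families $\mathcal H_0,\mathcal H_1$ of models (1), all with $\Theta$ supported on $G$ and $\nu(\Psi)\le\nu$, such that:*

- *In $\mathcal H_0$ the edges of the DAG are $1\to j$ for $j\ge3$, and node 2 is isolated.*
- *In $\mathcal H_1$ the DAG also has the edge $1\to2$, and $\rho_{12}\ge\lambda$.*
- *In both, $\rho_{1j|T}\ge1/7$ for $j\ge3$ and $|T|\le1$.*
- *Every test between the families errs with probability at least $1/4$ under some member.*

With independent rows, $O(\lambda^{-2})$ observations would decide this question. On a connected network, even a path, no number of observations suffices when $\lambda$ is a small multiple of $\min(1,\sqrt{\nu/p})$.

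The cause is an exchange between the two graphs. Strong dependence lets one individual act as a common source for all others. Adding a multiple of that individual's noise to the coefficients of the hub variable can then be offset by changing the network weights and the variance of the hub.

**Corollary 5.** *Let $G$ be connected with maximum degree at most $m$, and let $\nu\ge2$. Let*

$$\mathfrak R=\inf_{\widehat\rho}\ \sup\ \mathbb E\max_{j,l,\,|T|\le s}|\widehat\rho_{jl|T}-\rho_{jl|T}|,$$

*where the supremum is over $\theta\in\mathcal P$ with $\Theta$ supported on $G$ and $\nu(\Psi)\le\nu$. Then*

$$\frac1C\min\Big\{1,\frac1{\sqrt n}+\sqrt{\frac\nu p}\Big\}\ \le\ \mathfrak R\ \le\ \ell^C\min\Big\{1,\sqrt{\frac{\nu}{\min(n,p)}}\Big\}.$$

*The bounds agree up to a power of $\ell$ when $n\ge p$, and for all $n,p$ when $\nu\lesssim1$.*

### 4.3 Comparison with Earlier Results

The main theorem of Li et al. (2024, arXiv version) takes the ordering and the network as known. It also needs an initial estimate within $\sigma_{\min}(\Theta)$ of $\Theta$ in operator norm. For their default initialization $I_n$, this forces the condition number of $\Theta$ to be at most 3. Their rates treat $\max_j\Psi_{jj}$ and $1/\sigma_{\min}(\Psi)$ as bounded, which implies that $\nu(\Psi)$ is bounded. Corollary 3 needs only this last property, and for $p\ge n$ it gives the independent-data rate of Kalisch and Bühlmann (2007) up to $\ell^C$. On the other hand, their method is efficient and has sharper logarithmic factors. Their bound for $B$ has no $p^{-1/2}$ term, which is consistent with Theorem 4 because the initial estimate is extra information.

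Efron (2009) emphasized that row and column correlations can imitate each other. Zhou (2014) estimates two sparse precision matrices from one data matrix under bounded spectra. Tsiligkaridis et al. (2013) and Sun and Khare (2025) also assume bounded spectra.

For independent data, Misra et al. (2020) and Daskalakis et al. (2025) show that structure learning needs no condition number bound. Franks et al. (2021) obtain condition-free rates for unstructured matrix normal models from several data matrices. Their lower bound, like ours, exploits an ill-conditioned nuisance factor, but that factor is unrestricted. Theorem 4 holds when both graphs are forests. It is an incidental parameter phenomenon in the sense of Neyman and Scott (1948).

Our proofs borrow conditioning on the complement of a stable set from Besag (1974), and maximal-volume pivots from Goreinov and Tyrtyshnikov (2001). Removing common factors by contrasts resembles the quasi-differencing of Holtz-Eakin et al. (1988).

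## 5. Discussion

In the worst case, a connected sample with $n\ge p$ is worth about $p/\nu$ independent observations. Collecting more connected individuals does not change this. A small group that is independent of the main network removes the factor $\nu$, even if its members are strongly dependent on each other.

Three questions remain open. When $n<p$ and $\nu$ grows, the bounds in Corollary 5 differ by up to $\sqrt\nu$, and we do not know the true rate. We have not optimized the power of $\ell$. Finally, we give no efficient way to find an element of $\mathcal C(X)$, and accordingly report no experiments.

## Appendix A. Technical Details of Section 4

### A.1 Auxiliary Lemmas

**Lemma 6.** *Let $f:\mathbb R^D\to\mathbb R^N$ have polynomial coordinates of degree at most 2.*

1. *For each integer $L\ge2$, $\mathbb R^D$ can be partitioned into at most $(CNL^2)^D$ classes with the following property. For $x,y$ in one class and each coordinate $a$, the numbers $f_a(x),f_a(y)$ differ by at most $1/L$, or both exceed $L$, or both are below $-L$.*
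2. *Let $f$ be homogeneous of degree 2, $z\sim\mathcal N(0,I_N)$ and $t\ge1$. With probability at least $1-3e^{-t}$, every $x$ satisfies $|\langle z,f(x)\rangle|\le C\sqrt{D\log(2N)+t}\,\|f(x)\|$.*

**Lemma 7.** *If $C_0$ is large enough, then $\mathbb P_\theta\{\theta\in\mathcal C(X)\}\ge1-1/(np)$ for every $\theta\in\mathcal P$.*

**Lemma 8.** *Let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle'$ be semi-inner products, the first with seminorm $|\cdot|$. Suppose that for a coordinate $j$ and $t,t'>0$ we have $f_j=1/t$, $f'_j=1/t'$, $\langle f,v\rangle=tv_j$ and $\langle f',v\rangle'=t'v_j$ for all $v$. Let $\eta\le1/2$, and suppose*

$$|\langle f',v\rangle-\langle f',v\rangle'|\le\eta\max(1,|f'|)\,|v|\qquad\text{for all }v\in\operatorname{span}(f,f').$$

*Then $|f'-f|\le2\eta$ and $|\log(t/t')|\le2\eta$.*

### A.2 Comparing Two Accepted Parameters

The results of this subsection are deterministic. Fix $X$ and $\theta,\theta'\in\mathcal C(X)$, and mark quantities belonging to $\theta'$ with a prime. Put $\epsilon=q^{-1/2}$. We assume $q\ge\ell^{C_1}$, where the universal constant $C_1$ is chosen last.

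Rescale $\theta'$ so that 1 is a median of the ratios $\sigma_i'/\sigma_i$. Then each of

$$I_+=\{i:\sigma_i\ge\sigma_i'\},\qquad I_-=\{i:\sigma_i\le\sigma_i'\}$$

has at least $n/2$ elements. This setting is symmetric in $\theta$ and $\theta'$. Define

$$(\alpha_i,\alpha_i')=\frac{(\sigma_i,\sigma_i')}{\max(\sigma_i,\sigma_i')},\qquad \Gamma_i=\operatorname{supp}(a_i)\cup\operatorname{supp}(a_i'),\qquad d_j=|\operatorname{supp}(h_j)\cup\operatorname{supp}(h_j')| .$$

Then $|\Gamma_i|\le2m+1$ and $\sum_jd_j\le2(s+1)^2p$. By greedy coloring, $[n]$ is a union of $2m+1$ *color classes*, each stable for both $\Theta$ and $\Theta'$. Write $\|u\|_*=\max(\|u\|_\Sigma,\|u\|_{\Sigma'})$.

First, the two residual matrices agree on many columns.

**Proposition 9.** *There is a subset $J_0$ of a block, with $|J_0|\gtrsim q$ and $d_j\le4(s+1)^2$ on $J_0$, such that*

$$\sum_{i=1}^n\sum_{j\in J_0}\big\{(\alpha_i'z_{ij}'-\alpha_iz_{ij})^2+(z_{ij}'-z_{ij})^2\big\}\lesssim n .$$

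Next, the disagreement between the parameters is confined to a few columns.

**Proposition 10.** *There are sets $J\subseteq J_0$ and $S_1\subseteq[p]$, with $|J|\gtrsim q$ and $|S_1|\lesssim1$, such that $\|h_j'-h_j\|_{\Psi|S_1}\lesssim\epsilon$ for all $j\in J$.*

**Proposition 11.** *There is a set $S$ with $|S|\lesssim1$ such that $\mathcal L_k(\Psi,\Psi'\mid S)\lesssim\sqrt k\,\epsilon$ for all $k$. Moreover,*

$$\frac1n\sum_i\min(1,\|a_i'-a_i\|_\Sigma)\lesssim\epsilon\sqrt{\nu(\Sigma)} .$$

Fix this $S$ and put $k_0=(2m+1)(|S|+1)$. Call $u\in\mathbb R^n$ *neutral* if it is $k_0$-sparse and $u^\top X_S=0$.

**Proposition 12.** *If $u,\tilde u$ are neutral and $w$ is $k_0$-sparse, then*

$$|\tilde u^\top(\Sigma-\Sigma')u|\lesssim\epsilon\,\|\tilde u\|_\Sigma\|u\|_\Sigma, \tag{2}$$

$$|w^\top(\Sigma-\Sigma')u|\lesssim\epsilon\sqrt{\nu(\Psi)}\,\|w\|_*\|u\|_\Sigma . \tag{3}$$

**Proposition 13.** *For every $i$, $\min(1,\|a_i'-a_i\|_\Sigma)\lesssim\epsilon\sqrt{\nu(\Psi)}$. Given a split with $\min(|P|,|P^c|)\ge\ell^{C_1}$, the factor $\sqrt{\nu(\Psi)}$ can be dropped.*

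## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 2

By Lemma 7 we may assume that the true $\theta$ lies in $\mathcal C(X)$. Since $\mathcal L_k\le1$, we may assume $q\ge\ell^{C_1}$. Let $\theta'\in\mathcal C(X)$ be rescaled as in Section A.2. Part (a) follows from Proposition 11.

Put $\eta=n^{-1}\sum_i\min(1,\|a_i'-a_i\|_\Sigma)$. Let $v$ be $k$-sparse with $\max(\|v\|_\Psi,\|v\|_{\Psi'})=1$. Check (C1), applied under both parameters, gives

$$|a_i^\top Xv|+|a_i'^\top Xv|\lesssim\sqrt k,\qquad |(a_i'-a_i)^\top Xv|\lesssim\sqrt k\,\min(1,\|a_i'-a_i\|_\Sigma).$$

Hence $\big|\|A^\top Xv\|^2-\|A'^\top Xv\|^2\big|\lesssim nk\eta$. By (C2), $\big|\|A^\top Xv\|^2-n\|v\|_\Psi^2\big|\lesssim nk\epsilon$, and likewise for $\theta'$. So $\mathcal L_k(\Psi,\Psi')\lesssim k(\eta+\epsilon)$.

Propositions 11 and 13 give $\eta\lesssim\epsilon\sqrt{\nu^*}$, and $\eta\lesssim\epsilon$ when there is a split. This proves (b) and (c). ∎

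### B.2 Proof of Corollary 3

Let $\delta=\mathcal L_{s+2}(\Psi,\widehat\Psi)$, and suppose $\delta\le1/3$. On every set of $s+2$ indices,

$$(1-\tfrac32\delta)\Psi\preceq\widehat\Psi\preceq(1+\tfrac32\delta)\Psi .$$

These inequalities pass to Schur complements. Standardize the $2\times2$ conditional covariance of $(j,l)$ given $T$ under $\Psi$. Its entries change by at most $3\delta/2\le1/2$, so $|\widehat\rho_{jl|T}-\rho_{jl|T}|\le6\delta$. For $\delta>1/3$ this bound is trivial. The first claim now follows from Theorem 2.

If $\lambda>2\eta$, zero partial correlations are declared separations, and those of size at least $\lambda$ are not. Two nonadjacent nodes are d-separated by the parents of the later one, a set of size at most $s$. Hence adjacency is decided correctly in both cases, which proves the second statement.

In the first case all declared separations are d-separations. An unshielded triple is a v-structure exactly when its middle node lies outside a set that d-separates its ends. The skeleton and the v-structures are therefore correct, and they determine the equivalence class. ∎

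### B.3 Proof of Theorem 4

**The DAGs.** Put $b=3\lambda$ and $R=\sqrt\nu/4$. Let $t\in[1,2]$ and $\beta=(\beta_2,\dots,\beta_p)$, with $\beta_j\in[R,2R]$ for $j\ge3$. Set $\beta_2=0$ in $\mathcal H_0$ and $\beta_2=b$ in $\mathcal H_1$. Let $\Psi$ be the covariance of the independent rows

$$r_i=\frac{\xi_i}{t}(1,\beta)+(0,\zeta_i),\qquad \xi_i\sim\mathcal N(0,1),\quad\zeta_i=(\zeta_{i2},\dots,\zeta_{ip})\sim\mathcal N(0,I_{p-1}),$$

where all noise variables are independent. The families consist of these $\Psi$ together with every $\Sigma$ whose inverse is supported on $G$.

Direct calculation gives

$$\nu(\Psi)=1+\frac{2\|\beta\|^2}{pt^2}\le1+8R^2\le\nu,\qquad \rho_{1j|T}=\frac{\beta_j}{(\beta_j^2+t^2+\|\beta_T\|^2)^{1/2}} .$$

Since $R^2\ge1/8$ and $b\le2R$, we get $\rho_{1j|T}\ge1/7$ for $j\ge3$ and $|T|\le1$. In $\mathcal H_1$ we get $\rho_{12}\ge b/3$.

It remains to find priors on the two families whose mixtures are at total variation distance at most $1/2$. If $b\le n^{-1/2}/250$, take $\Sigma=I_n$ and fix $t=1$ and $\beta_3,\dots,\beta_p$. The Kullback–Leibler divergence is $nb^2/2$, and Pinsker's inequality suffices. So assume $b\le\min(1,\sqrt{\nu/p})/250$.

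**The priors.** Draw independently $t$ uniform on $[1,2]$, the coefficients $\beta_3,\dots,\beta_p$ from the density $(2/R)\sin^2(\pi x/R)$ on $[R,2R]$, and $\gamma_2,\dots,\gamma_n$ from $\mathcal N(0,\kappa^2)$.

Take a spanning tree of $G$ rooted at 1, and let $i^-$ be the parent of $i$. For $\delta>0$ define the rows of $X$ by

$$x_1=t\,r_1,\qquad x_i=(1+\delta\gamma_i)\,x_{i^-}+\delta r_i\quad(i\ge2).$$

This is model (1). Each $r_i$ is a linear combination of $x_i$ and its parent row, so $\Theta$ is supported on the tree.

**Reduction to one common source.** The transformation $y_1=x_1$, $y_i=(x_i-x_{i^-})/\delta$ is invertible and involves no unknown parameter. As $\delta\to0$, the rows $y_i=\gamma_ix_{i^-}+r_i$ tend to $\gamma_iy_1+r_i$. For fixed parameters the limit is a nondegenerate Gaussian, so the laws converge in total variation. By dominated convergence the mixtures do too.

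Put $e=\zeta_1/\xi_1$ and $w=(1,\beta+te)$. The limiting rows are

$$y_1=\xi_1w,\qquad y_i=\Big(\gamma_i\xi_1+\frac{\xi_i}t\Big)w+(0,\ \zeta_i-\xi_ie)\quad(i\ge2). \tag{4}$$

Given $(\xi,\zeta,t,\beta)$, deleting the terms $\xi_i/t$ from (4) changes the law by at most $\|\xi\|/(\kappa|\xi_1|)$ in total variation. The effect on each mixture therefore vanishes as $\kappa\to\infty$.

After this deletion, the data are the same function of $(\xi,\zeta,\gamma,w)$ under both hypotheses, and $\gamma$ is independent of $(\xi,\zeta,w)$. It suffices to compare the two conditional laws of $w$ given $(\xi,\zeta)$.

**Comparing the laws of $w$.** Write $\beta_-$ and $e_-$ for the coordinates $j\ge3$. The value of $w$ under $\mathcal H_1$ at $(t,\beta_-)$ equals its value under $\mathcal H_0$ at

$$\big(t+b/e_2,\ \ \beta_--b\,e_-/e_2\big).$$

Shifting the uniform law by $x$ costs at most $|x|$ in total variation. The coefficient density has Fisher information $4\pi^2/R^2$. Hence shifting the product density $g$ of $\beta_-$ by a vector $x$ costs at most $\frac12\int|\langle x,\nabla g\rangle|\le\pi\|x\|/R$. The conditional distance is thus at most

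$$\frac{b\,(|\xi_1|+\pi\|\zeta_1\|/R)}{|\zeta_{12}|}.$$

Since $\mathbb P(|\zeta_{12}|<1/4)\le0.2$, the expected conditional distance is at most

$$0.2+4b\big(1+4\pi\sqrt{p/\nu}\big)\le0.2+\frac{4(1+4\pi)}{250}<0.42 .$$

Choosing $\kappa$ large and then $\delta$ small makes the distance between the original mixtures less than $1/2$. ∎

### B.4 Proof of Corollary 5

The upper bound follows from Corollary 3, because the loss of that estimator is at most 2. An estimate of $\rho_{12}$ with error below $\lambda/2$ distinguishes the families of Theorem 4. Hence $\mathfrak R\ge\lambda/8$. ∎

## Appendix C. Proofs of Intermediate Results

### C.1 Proof of Proposition 9

In some block the average of $d_j$ is at most $2(s+1)^2$. At least $q/2$ of its columns have $d_j\le4(s+1)^2$. Among them, choose greedily a set $J_0$ that is stable for both $K$ and $K'$, with $|J_0|\ge q/\{8(s+1)^2\}$. Put

$$(\gamma_j,\gamma_j')=\frac{(\tau_j,\tau_j')}{\max(\tau_j,\tau_j')},\qquad M_{ij}=\alpha_i'\gamma_j'z_{ij}'-\alpha_i\gamma_jz_{ij}\quad(i\in[n],\ j\in J_0).$$

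Let $I$ be a color class and $(i,j)\in I\times J_0$. The two terms of $M_{ij}$ have the same coefficient on $X_{ij}$, and they involve no other entry of $X_{IJ_0}$. So $M_{IJ_0}$ is unchanged when $X$ is replaced by $X^0$. It has the form required in (C4) with $N\lesssim n$, and so does any rescaling of its rows and columns. Applying (C4) under $\theta'$ and under $\theta$,

$$\|M_{IJ_0}\|_f^2=\sum_{I\times J_0}z_{ij}'\,(\alpha_i'\gamma_j'M_{ij})-\sum_{I\times J_0}z_{ij}\,(\alpha_i\gamma_jM_{ij})\lesssim\sqrt n\,\|M_{IJ_0}\|_f .$$

Summing over color classes gives $\|M\|_f^2\lesssim n$.

We now remove the column weights. If $\gamma_j=1$, then since $\alpha_i=1$ on $I_+$,

$$\|M_{I_+j}\|\ge\|Z_{I_+j}\|-\gamma_j'\|Z'_{I_+j}\|\ge(1-\gamma_j')\sqrt{|I_+|}-\Big|\|Z_{I_+j}\|-\sqrt{|I_+|}\Big|-\Big|\|Z'_{I_+j}\|-\sqrt{|I_+|}\Big| .$$

If $\gamma_j'=1$, the symmetric inequality holds on $I_-$. With (C3) and $|I_\pm|\ge n/2$, this gives $\sum_{j\in J_0}\{(1-\gamma_j)^2+(1-\gamma_j')^2\}\lesssim1$. By (C1), $|z_{ij}|,|z_{ij}'|\lesssim1$. Hence

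$$F_{ij}=\alpha_i'z_{ij}'-\alpha_iz_{ij}\qquad(i\in[n],\ j\in J_0)$$

satisfies $\|F\|_f^2\lesssim n$.

Similarly, $\|F_{iJ_0}\|\ge\big|\alpha_i'\|Z'_{iJ_0}\|-\alpha_i\|Z_{iJ_0}\|\big|$ and (C3) give $|J_0|\sum_i(\alpha_i-\alpha_i')^2\lesssim n$. One of $\alpha_i,\alpha_i'$ equals 1. Replacing both by 1 therefore changes $F$ by a matrix of squared Frobenius norm $\lesssim n$. ∎

### C.2 Proof of Proposition 10

Let $F$ be as above, and write $\delta_j=h_j'-h_j$. By Markov's inequality, a set $J$ containing at least half of $J_0$ has $\|F_j\|^2\lesssim n\epsilon^2$ for all $j\in J$.

Choose $I\subseteq I_+$ inside one color class, with $|I|\ge n/(4m+2)$. For $i\in I$ the vector $u_i=\alpha_i'a_i'-a_i$ is $2m$-sparse and vanishes on $I$, and

$$F_{ij}=a_i^\top X\delta_j+u_i^\top Xh_j' .$$

Put $r=\lceil(4m+2)(\Lambda+1)^2\rceil$. We first show that any $r$ of the $\delta_j$, $j\in J$, are nearly linearly dependent. Let $J'\subseteq J$ have $r$ elements, let $\Delta=(\delta_j)_{j\in J'}$, and let $\mu=\min_{\|x\|=1}\|\Delta x\|_\Psi$. If $\mu>0$, put $Q=(\Delta^\top\Psi\Delta)^{-1/2}$. The matrices $V_1=\Delta Q$ and $V_2=H'_{J'}Q$ are supported on at most $4(s+1)^2r\le\sqrt n$ rows. By (C5),

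$$\sqrt n\le\sqrt{r|I|}-\Lambda\sqrt n\le\|F_{IJ'}Q\|_f\le\|F_{IJ'}\|_f/\mu\lesssim\sqrt n\,\epsilon/\mu .$$

So there is $t_0$ with $0<t_0\lesssim\epsilon$ such that $\mu\le t_0$ for every such $J'$.

Put $t=2\sqrt r\,t_0$. Choose $J_1\subseteq J$ to maximize $\operatorname{vol}(\delta_j:j\in J_1)/t^{|J_1|}$, where volume is computed in $\langle\cdot,\cdot\rangle_\Psi$ and the empty set has volume 1.

By maximality, each $\delta_j$ with $j\in J_1$ is at distance at least $t$ from the span of the others. Any $r$ of them would then have $\mu\ge t/\sqrt r>t_0$. Hence $|J_1|<r$.

Again by maximality, every $\delta_j$ with $j\in J$ is within distance $t$ of $\operatorname{span}(\delta_l:l\in J_1)$. Take $S_1=\bigcup_{l\in J_1}\operatorname{supp}(\delta_l)$. ∎

### C.3 Proof of Proposition 11

Write $\Delta_i=a_i'-a_i$ and $y_i=a_i^\top X_{S_1}$. For $j\in J$, decompose $\delta_j$ as a vector supported on $S_1$ plus a remainder $\delta_j^\perp$ with $\|\delta_j^\perp\|_\Psi\lesssim\epsilon$ and $\|\delta_j^\perp\|_0\lesssim1$. By (C1), $|a_i^\top X\delta_j^\perp|\lesssim\epsilon$.

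Since $z_{ij}'-z_{ij}=\Delta_i^\top Xh_j'+a_i^\top X\delta_j$, Proposition 9 yields a matrix $W$ and row vectors $f_i$ with

$$\Delta_i^\top XH_J'=f_i-y_iW,\qquad\sum_i\|f_i\|^2\lesssim n .$$

Put $\kappa_i=1+\|f_i\|$. Among the vectors $y_i/\kappa_i$, choose a basis of their span with maximal volume, indexed by $I_0$. Then $|I_0|\le|S_1|$. By Cramer's rule,

$$y_i=\sum_{l\in I_0}c_{il}y_l,\qquad|c_{il}|\le\kappa_i/\kappa_l .$$

Let $g_i=\Delta_i-\sum_lc_{il}\Delta_l$. Then $\|g_i\|_0\lesssim1$ and

$$\|g_i^\top XH_J'\|=\Big\|f_i-\sum_lc_{il}f_l\Big\|\lesssim\kappa_i .$$

Since $|J|\gtrsim q$, the first part of (C3) under $\theta'$ gives $\|g_i\|_{\Sigma'}\lesssim\epsilon\kappa_i$. Therefore

$$\sum_i\|g_i\|_{\Sigma'}^2\lesssim n\epsilon^2. \tag{5}$$

**Conditional variances.** Let $v$ be $k$-sparse. We may assume $\ell^C\sqrt k\,\epsilon\le1$ for a large $C$, since otherwise the claim is trivial. For each $l$, the coefficient $c_{il}$ is a fixed linear function of $y_i$. Hence there is a $w$ supported on $S_1$ such that

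$$A'^\top Xv=A^\top X(v+w)+(g_i^\top Xv)_{i\le n}.$$

By (C1) under $\theta'$ and (5), the last term has norm $\lesssim\sqrt{nk}\,\epsilon\|v\|_{\Psi'}$. Applying (C2) under each parameter gives

$$\|v\|_{\Psi|S_1}\le\|v+w\|_\Psi\le(1+\ell^C\sqrt k\,\epsilon)\|v\|_{\Psi'} .$$

Exchanging $\theta$ and $\theta'$ gives a set $S_2$ with the reverse property. Let $S=S_1\cup S_2$. Apply each inequality to all vectors that agree with $v$ outside $S$, which are $(k+|S|)$-sparse, and minimize the right side. This shows that each of $\|v\|_{\Psi|S}$ and $\|v\|_{\Psi'|S}$ is at most $1+\ell^C\sqrt k\,\epsilon$ times the other, proving the first claim.

**The bound through $\nu(\Sigma)$.** The exchanged argument provides vectors $\tilde g_i$ with $\sum_i\|\tilde g_i\|_\Sigma^2\lesssim n\epsilon^2$. They agree with $-\Delta_i$ outside a common set $T$ with $|T|\lesssim1$.

The number of $i$ with $\Gamma_i\cap T\neq\emptyset$ is $\lesssim1$. For any other $i$ and any $l\in\Gamma_i$, Lemma 1 gives

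$$|(\Delta_i)_l|=|\langle a_l,\tilde g_i\rangle_\Sigma|/\sigma_l\le\|\tilde g_i\|_\Sigma/\sigma_l .$$

Thus $\|\Delta_i\|_\Sigma\le\|\tilde g_i\|_\Sigma\sum_{l\in\Gamma_i}\sqrt{\Sigma_{ll}\Theta_{ll}}$. Each $l$ belongs to at most $2m+1$ sets $\Gamma_i$. By Cauchy–Schwarz, the sum of these bounds is $\lesssim n\epsilon\sqrt{\nu(\Sigma)}$. The exceptional rows contribute $\lesssim1\le n\epsilon$. ∎

### C.4 Proof of Proposition 12

For $j\notin S$, Lemma 1 shows that $h_j$ is $\Psi$-orthogonal to all vectors supported on $S$. Hence $\langle h_j,v\rangle_{\Psi|S}=\tau_jv_j$, and likewise for $\theta'$.

Call $j$ *regular* if $j\notin S$ and $d_j\le q/\ell^C$, with $C$ large. For regular $j$, Proposition 11 with $k=d_j$ and polarization verify the hypothesis of Lemma 8 for $h_j,h_j'$. Therefore

$$\|h_j'-h_j\|_{\Psi|S}+|\log(\tau_j/\tau_j')|\lesssim\sqrt{d_j}\,\epsilon .$$

The number of other columns is $\lesssim1+p/q\lesssim p\epsilon$.

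Let $u$ be $2k_0$-sparse with $u^\top X_S=0$. Altering $h_j'-h_j$ on $S$ does not change $u^\top X(h_j'-h_j)$. For regular $j$, (C1) therefore bounds this quantity by $\ell^Cd_j\epsilon\|u\|_\Sigma$. For the other columns, the second part of (C1) bounds it by $\ell^C\|u\|_*$. Since $\sum_jd_j\lesssim p$,

$$\sum_j|u^\top X(h_j'-h_j)|\lesssim p\epsilon\|u\|_*,\qquad\sum_j\min\{1,|\log(\tau_j/\tau_j')|\}\lesssim p\epsilon . \tag{6}$$

**Proof of (2).** By (6) and (C1), $\big|\|u^\top XH\|^2-\|u^\top XH'\|^2\big|\lesssim p\epsilon\|u\|_*^2$. By (C2), it follows that $\big|\|u\|_\Sigma^2-\|u\|_{\Sigma'}^2\big|\lesssim\epsilon\|u\|_*^2$. In particular $\|u\|_*\le2\|u\|_\Sigma$. Polarization on the span of two neutral vectors gives (2).

**Proof of (3).** Scale so that $\|u\|_\Sigma=1$ and $\|w\|_*=\{\Lambda\sqrt{2k_0\nu(\Psi)}\}^{-1}$. Put

$$U=\sum_j\phi(w^\top X_j/\tau_j)\,u^\top Xh_j,\qquad V=\sum_j\dot\phi(w^\top X_j/\tau_j),$$

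and define $U',V'$ from $\theta'$ with the same $u$ and $w$.

At least half of the columns have $\Psi_{jj}\le2\nu(\Psi)\tau_j^2$. For these, (C1) gives $|w^\top X_j|\le\tau_j$. As $\dot\phi>0$, we obtain $V\ge p\dot\phi(1)/2$.

The functions $\phi(x)$, $\dot\phi(x)$, $x\dot\phi(x)$ and $x\ddot\phi(x)$ are bounded. So replacing $\tau_j$ by $\tau_j'$ changes $\phi(w^\top X_j/\tau_j)$ and $\dot\phi(w^\top X_j/\tau_j)$ by at most $C\min\{1,|\log(\tau_j/\tau_j')|\}$. With (6) and (C1), this gives $|U-U'|+|V-V'|\lesssim p\epsilon$.

Check (C6) under both parameters gives

$$|U-\langle w,u\rangle_\Sigma V|+|U'-\langle w,u\rangle_{\Sigma'}V'|\lesssim\sqrt p\le p\epsilon .$$

Since $|\langle w,u\rangle_{\Sigma'}|\le2$, we conclude that $|w^\top(\Sigma-\Sigma')u|\,V\lesssim p\epsilon$. Dividing by $V$ and undoing the scaling proves (3). ∎

### C.5 Proof of Proposition 13

Fix $i$. We first show how to make a vector neutral using rows outside $\Gamma_i$.

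*Claim.* Let $R\in\mathcal R$ with $|R|\ge\ell^{C_1}$, and let $v$ be supported on $\Gamma_i$. Then there is a $c$ supported on $R\setminus\Gamma_i$ such that $v-Ac$ is neutral and $\|v-Ac\|_\Sigma\lesssim\|v\|_\Sigma$.

If $S$ is empty, take $c=0$. Otherwise let the columns of $E$ be a $\Psi$-orthonormal basis of the vectors supported on $S$. By (C2) and (C1), the matrix $Y=A_{R\setminus\Gamma_i}^\top XE$ satisfies $\|Yx\|\ge\frac12\sqrt{|R|}\,\|x\|$ for all $x$. By (C1), $y=v^\top XE$ has $\|y\|\lesssim\|v\|_\Sigma$.

The least-norm solution of $c^\top Y=y$ has $\|c\|_1\le\sqrt{|R|}\,\|c\|\le2\|y\|$. This system has $|S|$ equations, so some solution of minimal $\ell_1$ norm is $|S|$-sparse. That solution proves the claim, because $\|Ac\|_\Sigma\le\|c\|_1$.

For $l\notin\Gamma_i$, Lemma 1 gives

$$\langle a_i',a_l\rangle_\Sigma=\sigma_l(a_i')_l=0,\qquad\langle a_i',a_l\rangle_{\Sigma'}=\sigma_i'(a_l)_i=0 .$$

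Hence the neutral vector $u=v-Ac$ satisfies

$$a_i'^\top(\Sigma-\Sigma')v=a_i'^\top(\Sigma-\Sigma')u . \tag{7}$$

Take $R=[n]$. By (3) and $\|a_i'\|_{\Sigma'}=1$, the absolute value of (7) is

$$\lesssim\epsilon\sqrt{\nu(\Psi)}\,\max(1,\|a_i'\|_\Sigma)\,\|v\|_\Sigma .$$

If the resulting $\eta$ in Lemma 8 is at most $1/2$, that lemma proves the first statement. Otherwise the statement is trivial.

Given a split, let $R$ be the part containing $i$. Then $u$ is supported on $R$. Apply the claim again, to $a_i'$ and $R^c$, to obtain a neutral $\tilde u=a_i'-A\tilde c$ with $A\tilde c$ supported on $R^c$. Both $\Sigma$ and $\Sigma'$ are block diagonal with respect to the split, so (7) equals $\tilde u^\top(\Sigma-\Sigma')u$. By (2), its absolute value is $\lesssim\epsilon\|a_i'\|_\Sigma\|v\|_\Sigma$. Lemma 8 completes the proof. ∎

## Appendix D. Proofs of Auxiliary Results

### D.1 Proof of Lemma 1

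The first part follows from $\Sigma a_i=\sigma_ie_i$ and $\Psi h_j=\tau_je_j$.

The matrix $A^\top\Sigma A=(\sigma_i\sigma_l\Theta_{il})$ is a correlation matrix with at most $m+1$ nonzero entries per row, so its norm is at most $m+1$. Likewise $H^\top\Psi H=(\tau_j\tau_lK_{jl})$. The matrix $K=(I_p-B)\Omega^{-1}(I_p-B)^\top$ is a sum of $p$ outer products of $(s+1)$-sparse vectors. This bounds its number of nonzero entries by $(s+1)^2p$, and Cauchy–Schwarz gives $K\preceq(s+1)\operatorname{diag}(K)$. ∎

### D.2 Proof of Lemma 6

A family of $M$ real polynomials of degree at most 2 in $D$ variables has at most $(CM)^D$ sign patterns in $\{-1,0,1\}^M$ (Warren, 1968; Pollack and Roy, 1993). Applying this to the polynomials $f_a-j/L$, for integers $|j|\le L^2$, proves the first part.

For the second part, the image of $f$ is a cone, so it suffices to treat its unit vectors. The first part with $L=2N$ gives a net of these unit vectors with Euclidean radius $1/(2\sqrt N)$ and logarithmic size at most $CD\log(2N)$. Use a union bound on the net. The approximation error is controlled by $\|z\|\le\sqrt N+\sqrt{2t}$, which fails with probability at most $e^{-t}$. ∎

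### D.3 Proof of Lemma 7

We use Gaussian concentration. A 1-Lipschitz function of a Gaussian vector with covariance norm $\kappa$ is within $\sqrt{2\kappa t}$ of its mean, except with probability $2e^{-t}$. If the vector $y\in\mathbb R^N$ is centered with unit variances, then also

$$\mathbb E\big(\|y\|-\sqrt N\big)^2\le\operatorname{Var}(\|y\|^2)/N\le2\kappa. \tag{8}$$

By Lemma 1, $\kappa\le(m+1)(s+1)$ in every application. The constant in each choice of $t$ below is taken large enough that the failure probabilities sum to at most $1/(np)$.

**(C1), (C2) and the first part of (C3).** For fixed unit vectors $u,v$, the quantities in (C1) are standard normal, and those in (C2) are covered by (8) and concentration.

For (C3), fix a block and the size of $J$. Let $y_j=u^\top Xh_j$ and $c=|J|/(8q)$. Let $f(y)$ be the Euclidean norm of $\big((c-|y_j|)_+\big)_j$ over the block. Then $f$ is 1-Lipschitz and $\mathbb Ef^2\le2qc^3=c^2|J|/4$. For all $J$ of that size simultaneously, $\|y_J\|\ge c\sqrt{|J|}-f(y)$. Concentration of $f$ gives the required bound.

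On each support of size at most $k$, take a $(np)^{-1}$-net of the relevant unit sphere with at most $(3np)^k$ points. A union bound with $t=Ck\log(np)$ gives all these inequalities on the nets, with deviations at most $C\sqrt{\kappa t}$. The norm of a linear or bilinear map is at most twice its maximum on the nets. This extends (C1) to the spheres. It also bounds the norms of the maps in (C2) and (C3), so passing to the spheres changes only the constant.

**The second part of (C3).** The square root of each sum is 1-Lipschitz in $Z$. By (8) and $|J|\le2n$, its mean is at most $2\sqrt{\kappa n}$. There are at most $2^n\cdot p\,2^{2q}$ pairs $(I,J)$, so $t=Cn\log(np)$ suffices.

**(C4).** By Lemma 1, $z_{ij}$ is uncorrelated with every entry of $X$ except $X_{ij}$. For stable $I$ and $J$, the matrix $Z_{IJ}$ is therefore standard Gaussian and independent of $X^0$.

Given $X^0$ and the supports of the four factors, $M$ is a homogeneous quadratic function of their $N$ entries. Apply Lemma 6 with $t=C(n+N)\log(np)$. Then take a union bound over $I$, $J$, $N$ and the at most $(2n^2+2p^2)^N$ supports.

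**(C5).** Fix $I$, $r$, the support of $U$, and the common set $T$, where $r\le|T|\le\sqrt n$. Let the columns of $E$ be a $\Psi$-orthonormal basis of the vectors supported on $T$. Then $\Xi=A_I^\top XE$ is standard Gaussian and independent of the rows of $X$ outside $I$. Write $V_1=EQ$ with $Q^\top Q=I_r$, and put $M=U^\top XV_2$. Projecting orthogonally to $M$ gives

$$\|\Xi Q+M\|_f\ge\|\Xi Q\|_f-\frac{|\langle\Xi,MQ^\top\rangle|}{\|MQ^\top\|_f},$$

where the last term is zero if $M=0$.

Given the rows outside $I$, the matrix $MQ^\top=U^\top X(V_2Q^\top)$ is a homogeneous quadratic function of at most $2mn+n$ variables. By Lemma 6 with $t=Cmn\log(np)$, the last term is at most $C\sqrt t$.

The function $\min_Q\|\Xi Q\|_f$ is 1-Lipschitz in $\Xi$. Since $\mathbb E\min_{\|x\|=1}\|\Xi x\|\ge\sqrt{|I|}-\sqrt{|T|}$ (Davidson and Szarek, 2001), its mean is at least $\sqrt{r|I|}-\sqrt n$. Concentration and a union bound with the same $t$ prove (C5).

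**(C6).** Color the graph of $K$ greedily, so that $j$ receives a color at most $\|h_j\|_0$. The classes $J_c$ satisfy $\sum_cc|J_c|\le(s+1)^2p$. By Cauchy–Schwarz,

$$\sum_c\sqrt{|J_c|}\le(s+1)\sqrt{p(1+\log p)}. \tag{9}$$

Fix $c$ and a set $T$ of at most $2k$ rows containing the supports of $u$ and $w$. Condition on the columns outside $J_c$. For $j\in J_c$ we have $X_j/\tau_j=\mu_j+\zeta_j$, where $\mu_j$ is now fixed and the $\zeta_j=Xh_j$ are independent $\mathcal N(0,\Sigma)$.

Use $\Sigma$-orthonormal coordinates for the vectors supported on $T$, and dual coordinates for $\mu_j$ and $\zeta_j$. Then $u,w$ lie in the Euclidean unit ball, the $\zeta_j$ are standard Gaussian, and the summands are

$$\phi(w^\top\mu_j+w^\top\zeta_j)\,u^\top\zeta_j-(w^\top u)\,\dot\phi(w^\top\mu_j+w^\top\zeta_j).$$

They are independent, centered by Gaussian integration by parts, and bounded in absolute value by $|u^\top\zeta_j|+1$. For fixed $u,w$, their sum is at most $C\sqrt{|J_c|t}$ in absolute value, except with probability $2e^{-t}$.

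Apply the first part of Lemma 6 to the linear map $(u,w)\mapsto(u,w,(w^\top\mu_j)_{j\in J_c})$, with $L$ a large power of $np$. Choose one representative from each class that meets the product of the unit balls. There are at most $(np)^{Ck}$ representatives, and they do not depend on the $\zeta_j$.

On the event established for (C1), $\|\zeta_j\|\le C\sqrt{k\log(np)}$. Both $\phi$ and $\dot\phi$ are Lipschitz and converge exponentially fast at $\pm\infty$. So passing to the representative changes each summand by at most $1/p$, however large $\mu_j$ is. Take $t=Ck\log(np)$, apply a union bound over representatives, $c$, $T$ and $k$, and sum over $c$ using (9). ∎

### D.4 Proof of Lemma 8

Put $x=t/t'$ and $v=f'-f/x$. Since $\langle f',v\rangle'=t'v_j=\langle f,v\rangle/x$, the hypothesis gives $|v|\le\eta\max(1,|f'|)$.

The vector $g=f'-xf$ has $g_j=0$, so it is orthogonal to $f$. Also $|f|=1$. Hence

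$$|f'-f|^2=(x-1)^2+|g|^2\le(x-1/x)^2+|g|^2=|v|^2 .$$

Thus $|v|\le\eta(1+|v|)$, and so $|v|\le2\eta$. Finally, $|\log x|\le|x-1/x|\le|v|$. ∎
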